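# When Does Self-Attention Learn to Retrieve? A Sharp Threshold in the Embedding Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models embed $K$ tokens in $d\ll K$ dimensions. A self-attention layer trained for next-token prediction is known to retrieve tokens according to the strongly connected components (SCCs) of its token-priority graphs, but this guarantee requires $d\ge K$. We ask: *How many embedding dimensions does retrieval need?* For Gaussian embeddings shared by keys and queries, we show that the answer is a number $d_\star$ whose square is the expected squared error of isotonic regression of white noise on these graphs. Gradient descent has two phases. **(1) Hard phase:** If $d\ge(1+o(1))d_\star$, it recovers every SCC and every priority, exactly as when $d\ge K$. **(2) Soft phase:** If $d\le(1-o(1))d_\star$, the weights converge to a finite matrix and no token is suppressed in any context. We also determine the maximum margin in the hard phase. The graphs are deterministic and may have any shape. We require that $K$ be polynomially smaller than $d_\star^2$, that co-occurrence degrees be polynomially smaller than $d_\star$, and that a spectral condition hold. The last condition is automatic when the degrees are polynomially smaller than $\sqrt{d_\star}$.

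## 1 Introduction

Transformers (Vaswani et al., 2017) learn from next-token prediction which parts of a context to attend to. For a single layer, Li et al. (2024) gave an exact account of this process. The training data define one directed graph for each query token. Gradient descent drives to zero the attention on tokens in lower SCCs of this graph, which they call *hard retrieval*. Within an SCC it learns finite attention ratios, which they call *soft composition*.

Their theorem assumes linearly independent token embeddings, so that the layer can assign every key–query pair its own logit. Practical models have far fewer dimensions than tokens, and their $K^2$ logits share $d^2$ parameters. Li et al. observe the same mechanism in experiments with $K>d$, and they also observe that it breaks down for small $d$. This leaves two questions:

- *For which embedding dimensions does self-attention discover the SCCs of the data?*
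- *What does it learn when the dimension is too small?*

We answer both through one statistic of the graphs. Place independent standard Gaussians on the nodes of every graph, and move these numbers as little as possible so that they are nonincreasing along every edge. Let $d_\star^2$ be the expected total squared displacement.

**Theorem 1 (informal).** *Train a self-attention layer with Gaussian embeddings by gradient descent, on a dataset in which token co-occurrences are spread out. With high probability:*

- *if $d\ge(1+o(1))d_\star$, every priority in the data is enforced by hard retrieval;*
- *if $d\le(1-o(1))d_\star$, none is.*

Our contributions are as follows.

1. We prove this threshold, with a polynomially small relative window and no statistical model for the data (Section 3). Below the threshold the layer does not even retrieve on a subset of the queries.
2. We give an asymptotically exact formula for the margin of the hard-retrieval component. It also determines the size of the logits assigned to pairs never seen in training (Section 4).
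3. We develop a Gaussian comparison method for the logits $e_i^\top We_k$. They are quadratic in the embeddings, and each embedding is reused as a key and as a query. The method shows that this reuse changes neither the threshold nor the margin to leading order.

## 2 Problem Setup

*Notation.* The standard basis of $\mathbb R^K$ is $u_1,\dots,u_K$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

**Next-token prediction problem.** A sample consists of tokens $x_1,\dots,x_T\in[K]$ and a label $y$ that occurs among them. Its query is the last token $k=x_T$. Lengths may vary and tokens may repeat. The dataset is a fixed collection of $n$ samples.

**Self-attention model.** The embeddings $e_1,\dots,e_K$ are independent $N(0,I_d)$ vectors and form the rows of $E$. Key–query weights $W\in\mathbb R^{d\times d}$ produce the logit matrix $Z=EWE^\top$. The model predicts each token with probability equal to the attention that the token receives. This is the model of Li et al. (2024), in the form they use for experiments with $K>d$.

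**Empirical risk minimization.** The training loss is $\mathcal L(W)=F(EWE^\top)$, where
$$F(Z)=-\frac1n\sum_{\text{samples}}\log\frac{\sum_{t:\,x_t=y}\exp(Z_{x_tk})}{\sum_t\exp(Z_{x_tk})}.$$
It is convex and has a Lipschitz gradient. We run
$$W(\tau+1)=W(\tau)-\eta\nabla\mathcal L(W(\tau))\tag{GD}$$
from any starting point, with $\eta>0$ at most the inverse of that Lipschitz constant. We write $Z(\tau)=EW(\tau)E^\top$.

### 2.1 Token-priority Graphs

Following Li et al. (2024), the graph $\mathcal G^{(k)}$ has an edge $y\to x$ whenever a sample with query $k$ and label $y$ contains a token $x\ne y$. An edge is *cyclic* if its endpoints lie in the same SCC, and *strict* otherwise. We assume that there is at least one strict edge. The *gap* of $Z$ on an edge $i\to j$ of $\mathcal G^{(k)}$ is $Z_{ik}-Z_{jk}$.

We use three further quantities.

- $\Omega$ is the set of pairs $(i,k)$ such that $i$ is an endpoint of an edge of $\mathcal G^{(k)}$.
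- The *co-occurrence degree* $D$ is the largest number of elements of $\Omega$ in a row or column.
- The *height* $h$ is the largest number of strict edges on a directed path.

### 2.2 The Graph SVM and the Critical Dimension

For a margin $m\ge0$, let
$$\mathcal P_m=\{Z\in\mathbb R^{K\times K}:\ \text{strict gaps are}\ge m,\ \text{cyclic gaps are}\ge0\}.$$
Gaps sum to zero around a cycle, so all cyclic gaps vanish on $\mathcal P_m$. The SVM of Li et al. is
$$W^{\rm svm}=\arg\min\{\|W\|_F:\ EWE^\top\in\mathcal P_1\}.\tag{Graph-SVM}$$

**Definition 1 (Critical dimension).** Let $R_m(z)=\operatorname{proj}_{\mathcal P_m}(z)-z$, and let $G$ be a $K\times K$ standard Gaussian matrix. Set
$$d_m=\big(\mathbb E\|R_m(G)\|_F^2\big)^{1/2},\qquad M_m=\mathbb E\,R_m(G),\qquad d_\star=d_0 .$$

These quantities depend only on the graphs. Since $\mathcal P_m$ is a product over columns, they can be computed one graph at a time.

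### 2.3 Technical Assumptions

**Definition 2 (Regularity).** Let $\gamma\in(0,1)$. A dataset is *$\gamma$-regular at margin $m$* if
$$\text{(R1)}\ K\le d_m^{2-\gamma},\qquad\text{(R2)}\ D\le d_m^{1-\gamma},\qquad\text{(R3)}\ \|M_m\|^2\le d_m^{1-\gamma},\qquad\text{(R4)}\ mh\le\log d_m .$$

Condition (R4) is vacuous at $m=0$. Since $d_\star^2\le|\Omega|\le KD$, regularity at margin $0$ forces $K\ge d_\star^{1+\gamma}$, so the vocabulary is much larger than the critical dimension. Section 5 shows that the exponents $2$ in (R1) and $1$ in (R2) cannot be raised. Condition (R3) limits how many queries push the same keys in the same direction. It holds in two broad cases.

**Lemma 1.** *Suppose that (R1) and (R4) hold and that $d_m$ is large.*

*(i) Every dataset with $D\le d_m^{1/2-\gamma}$ is $\gamma$-regular at margin $m$.*

*(ii) Take arbitrary graphs with at most $d_m^{1-\gamma}$ nodes each. In each $\mathcal G^{(k)}$, rename the tokens other than $k$ by an independent uniform permutation. The result is $\gamma/2$-regular at margin $m$ with probability $1-o(1)$.*

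## 3 Sharp Threshold for Gradient Descent

Let $\bar F$ be the loss obtained from $F$ by deleting from each sample the tokens outside the SCC of its label. All minimizers of $\bar F$ have the same cyclic gaps. Fix a minimizer $Z^{\rm fin}$. It describes the soft composition learned when $d\ge K$, and it does not involve the embeddings.

**Theorem 2.** *For every $\gamma\in(0,1)$ there are $C,c>0$ with the following property. If the dataset is $\gamma$-regular at margin $0$ and $d_\star\ge C$, then the following holds with probability at least $1-e^{-cd_\star}$.*

***(Hard phase)*** *If $d\ge d_\star+d_\star^{1-\gamma/100}$, then (Graph-SVM) is feasible and*
$$\frac{W(\tau)}{\|W(\tau)\|_F}\to\frac{W^{\rm svm}}{\|W^{\rm svm}\|_F},\qquad\mathcal L(W(\tau))\to\inf_ZF(Z).$$
*Moreover, whenever $j$ is reachable from $i$ in $\mathcal G^{(k)}$,*
$$Z_{ik}(\tau)-Z_{jk}(\tau)\to\begin{cases}Z^{\rm fin}_{ik}-Z^{\rm fin}_{jk}&\text{if $i$ and $j$ lie in the same SCC},\\+\infty&\text{otherwise.}\end{cases}$$

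***(Soft phase)*** *If $d\le d_\star-d_\star^{1-\gamma/100}$, then $W=0$ is the only matrix with $EWE^\top\in\mathcal P_0$. The loss $\mathcal L$ has a unique minimizer, and $W(\tau)$ converges to it. The limiting model gives positive attention to every token of every context.*

In the hard phase, the layer recovers the whole priority order and the exact attention ratios within each SCC. This includes pairs that are related only through a chain of different samples. In the soft phase, no direction in weight space increases one gap without decreasing another.

The threshold is the same for any invertible embedding covariance, since a linear change of coordinates can be absorbed into $W$.

**The cost of a graph.** The quantity $d_\star^2$ is a sum over the weakly connected components of all the graphs. Each term depends only on the reachability relation.

| Component | Contribution to $d_\star^2$ |
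|---|---|
| One strict edge | $1/2$ |
| One token above $T$ others | $(2+o(1))\log T$ |
| A strict chain of $v$ tokens | $v-\sum_{i\le v}1/i$ |
| One SCC of $v$ tokens | $v-1$ |

The first row matches Cover's (1965) count of two constraints per parameter. The second row equals $\mathbb E\min_t\big[(t-g_0)^2+\sum_{j=1}^T\max(g_j-t,0)^2\big]$ for independent standard Gaussians $g_j$. The third is the classical formula for the monotone cone (Amelunxen et al., 2014). Thus suppressing $T$ distractors costs about $2\log T$ parameters, whereas keeping $T$ tokens tied costs $T-1$.

**Proof outline.** An obstruction to (Graph-SVM) is a nonnegative combination $Y$ of edge constraints with $E^\top YE=0$. We must exclude such $Y$ above the threshold, and exclude every nonzero order-preserving $W$ below it.

In both cases we split the candidate into a low-rank part and a part of small operator norm. After conditioning on the embedding coordinates seen by the first part, the second part obeys a Gaussian comparison inequality. This leaves only candidates of nearly low rank, which a small-ball estimate rules out.

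Sharing the embeddings correlates $Z_{ik}$ with $Z_{ki}$. We compensate by tuning the ratio between the symmetric and antisymmetric parts of $W$.

## 4 Implicit Bias in the Hard Phase

The function $m\mapsto d_m$ is convex, nondecreasing and unbounded. For $d>d_\star$, the equation $d_m=d$ therefore has a unique solution. This solution is the margin that gradient descent attains.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\varepsilon>0$. Let $d\ge(1+\varepsilon)d_\star$, and let $m$ solve*
$$\mathbb E\operatorname{dist}(G,\mathcal P_m)^2=d^2.$$
*Suppose that the dataset is $\gamma$-regular at every margin in $[m/2,2m]$. Then, with probability tending to one as $d_\star\to\infty$,*
$$\|W^{\rm svm}\|_F=\frac{1+O(d^{-\gamma/200})}{m},\qquad\frac1{K^2}\sum_{(i,k)\notin\Omega}\big(e_i^\top W^{\rm svm}e_k\big)^2=\frac{1+o(1)}{m^2}.$$

For $N$ disjoint strict edges, the equation reads $N\,\mathbb E\max(g+m/\sqrt2,0)^2=d^2$, which is Gardner's (1988) formula.

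The second limit is an effect of compression. With orthonormal embeddings, $W^{\rm svm}$ gives logit zero to every pair outside $\Omega$. Here those logits have root mean square $1/m$, on the scale at which the required gaps equal $1$. When $m$ is small, unseen pairs receive logits much larger than the margin that training enforces.

## 5 Further Investigation of the Assumptions

*Which of the regularity conditions are needed?*

**Large vocabularies.** For each $k$, take the sample $(k+1,k)$ with label $k$, with indices modulo $K$. Then $K=2d_\star^2$, $D=2$ and $\|M_0\|=O(1)$. Yet $W=I$ makes all gaps positive with high probability once $d\ge C\log K$. So Theorem 2 can fail when $K$ has order $d_\star^2$.

**Large degrees.** If an SCC of $\mathcal G^{(k)}$ has more than $d$ tokens, the differences of their embeddings span $\mathbb R^d$. This forces $We_k=0$, and (Graph-SVM) is infeasible if $\mathcal G^{(k)}$ also has a strict edge. One such graph with about $2d_\star$ nodes changes $d_\star^2$ by $O(d_\star)$ but prevents feasibility up to $d\approx2d_\star$. So Theorem 2 can fail when $D$ has order $d_\star$. The feasibility experiment of Li et al. uses a few long sequences and lies outside (R2).

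**Aligned priorities.** We do not know whether (R3) is necessary. By Lemma 1, it is a restriction only when $D>d_\star^{1/2-\gamma}$.

## 6 Related Work

Tarzanagh et al. (2023) connected attention training to SVMs and proved feasibility for generic data when $d\ge\max(T-1,n)$. Li et al. (2024) introduced the graphs and the SVM studied here, and proved convergence for linearly independent embeddings. Huang et al. (2024) give non-asymptotic rates for next-token training, and Thrampoulidis (2024) studies a related SVM for linear decoders. Our passage from feasibility to the limit of gradient descent follows the ideas of Ji and Telgarsky (2019) and Li et al. The new content is the determination of when feasibility holds, and with what margin.

Separability thresholds for Gaussian features go back to Cover (1965) and Gardner (1988). Candès and Sur (2020) found the threshold for existence of the logistic maximum likelihood estimate. Zhang (2026) studies separability thresholds for Bradley–Terry regression on comparison graphs. The general theory rests on Gordon's (1988) inequality, developed by Stojnic (2013) and Thrampoulidis et al. (2015), and on the statistical dimension (Amelunxen et al., 2014). Our $d_\star^2$ is the statistical dimension of the cone dual to $\mathcal P_0$. That theory and its universality extensions (Oymak and Tropp, 2018) treat designs with independent entries or uniformly random subspaces. The subspace $\{EWE^\top\}$ is of neither kind.

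The closest sharp results for bilinear scores concern associative memory. Nichani et al. (2024) established storage of order $d^2$ associations up to logarithms. Barnfield et al. (2026) proved the threshold $d^2=2n\log n$ and analyzed a listwise relaxation. Giorlandino et al. (2026) obtained the same threshold for a model with resampled competitors, and proposed that such resampling leaves the problem asymptotically unchanged. These works use independent input and output embeddings, with one winner per query. We treat general priority orders, including ties, with a single embedding table. In their setting every output competes at every query, which violates (R2), so neither result contains the other.

Several proof ideas have earlier sources. Gaussian interpolation with Stein kernels follows Chatterjee (2005) and Nourdin et al. (2014). The reduction to complete bipartite graphs in Lemma 4 is the inequality of Galvin and Tetali (2004), in the form proved by Lubetzky and Zhao (2015). Treating spread and concentrated candidates separately is in the spirit of Rudelson and Vershynin (2008).

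## 7 Discussion

For regular data, hard retrieval survives compression of the vocabulary down to a dimension that can be computed from the graphs. Below that dimension it disappears for all queries at once.

The theorems concern one layer with fixed Gaussian embeddings. Condition (R2) excludes very frequent tokens, and contexts with more than $d_\star$ distinct tokens. The main open problem is to allow heavy-tailed token frequencies, where the second example of Section 5 suggests that some queries may be soft while others are hard. Removing (R3) and training the embeddings are also open.

## Appendix A Auxiliary Results

### A.1 The Main Estimate and Useful Notation

For an edge $e=(i\to j)$ of $\mathcal G^{(k)}$, let $B_e=(u_i-u_j)u_k^\top$. Let $\mathcal N$ be the cone generated by the $B_e$. It lies in $\mathbb R^\Omega$, the space of matrices supported on $\Omega$. For $Y\in\mathcal N$, linear programming duality gives
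$$b(Y):=\inf_{Z\in\mathcal P_m}\langle Y,Z\rangle=\max\Big\{m\sum_{e\text{ strict}}f_e:\ f\ge0,\ \sum_ef_eB_e=Y\Big\}.\tag{1}$$

Both theorems follow from the next statement, which is proved in Appendices B and C.

**Proposition 1.** *Let the dataset be $\gamma$-regular at margin $m\ge0$, with $d_m\ge C$. With probability at least $1-e^{-cd_m}$:*

*(a) if $d\ge d_m+d_m^{1-\gamma/100}$, then $\|E^\top YE\|_F>b(Y)$ for all nonzero $Y\in\mathcal N$;*

*(b) if $d\le d_m-d_m^{1-\gamma/100}$, then no $W$ with $\|W\|_F=1$ satisfies $EWE^\top\in\mathcal P_m$.*

Both claims are monotone in $d$, by restricting to a block in (a) and padding with zeros in (b). In Appendices A–C we therefore take $d$ to be the admissible integer nearest to $d_m$.

We put $L=\log d$, $R=R_m$ and $M=M_m$. Constants $C,c$ depend only on $\gamma$, and $d$ is large. "With high probability" means with probability at least $1-e^{-cd}$. We write $V_\pm=(V\pm V^\top)/2$, and $\operatorname{tail}_r(V)$ is the Frobenius distance from $V$ to the matrices of rank at most $r$. Finally,
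$$X(Y,W)=\langle Y,EWE^\top\rangle-\operatorname{tr}Y\operatorname{tr}W$$
is the centered quadratic form of $Y\otimes W$ in the entries of $E$.

We use Gaussian concentration and the following standard facts (Ledoux and Talagrand, 1991; Pisier, 1986; Vershynin, 2018). Here $g,g'$ are independent standard Gaussian vectors.

- **Hanson–Wright.** $\|g^\top Ag-\operatorname{tr}A\|_{L^p}\le C(\sqrt p\|A\|_F+p\|A\|)$. Hence, over any fixed family of at most $e^\Lambda$ pairs with $\Lambda\ge d$, with high probability
$$|X(Y,W)|\le C\big(\sqrt\Lambda\|Y\|_F\|W\|_F+\Lambda\|Y\|\|W\|\big).\tag{2}$$
For a fixed traceless $Y$, a net of rank-one matrices $W$ then gives
$$\|E^\top YE\|\le C\big(\sqrt d\|Y\|_F+d\|Y\|\big).\tag{3}$$
- **Maurey–Pisier.** For convex $\Psi$ and a locally Lipschitz map $f$ with Jacobian $Df$, we have $\mathbb E\Psi(f(g)-\mathbb Ef)\le\mathbb E\Psi(\frac\pi2Df(g)g')$.
- **Sudakov and dual Sudakov.** A set of Gaussian width $w$ is covered by $\exp(Cw^2/\delta^2)$ Euclidean balls of radius $\delta$. For any norm $\|\cdot\|_\diamond$, the Euclidean unit ball is covered by $\exp(C(\mathbb E\|g\|_\diamond)^2/\delta^2)$ balls of radius $\delta$ in that norm.
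- **Anderson.** The probability that a centered Gaussian vector lies in a symmetric convex set cannot increase when the vector is shifted or its covariance is enlarged.
- **Operator norms.** A standard Gaussian $G_\Omega\in\mathbb R^\Omega$ satisfies $\mathbb E\|G_\Omega\|\le C\sqrt{DL}$. With high probability, $\|E\|^2\le Cd^2$.

### A.2 The Isotonic Correction and Proof of Lemma 1

Let $\mathcal P^\circ=\mathcal P_m+\{\text{diagonal matrices}\}$. Define $R^\circ,M^\circ,d^\circ,b^\circ$ in the same way as $R,M,d_m,b$, with $\mathcal P^\circ$ in place of $\mathcal P_m$. Eliminating $Z_{kk}$ shows that $\mathcal P^\circ$ is defined by constraints $Z_{ik}-Z_{jk}\ge c_{ijk}$, where $c_{ijk}\ge0$, the tokens $i,j,k$ are distinct, and $j$ is reachable from $i$ in $\mathcal G^{(k)}$.

The maps $R$ and $R^\circ$ are 1-Lipschitz with values in $\mathcal N$, and $R^\circ$ has zero diagonal. The optimality conditions for projection give
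$$b(Y)\le\langle Y,z+R(z)\rangle,\qquad b^\circ(R^\circ(z))=\langle R^\circ(z),z\rangle+\|R^\circ(z)\|_F^2\ge0.\tag{4}$$
Averaging over $z=G$ gives $b(Y)\le\langle Y,M\rangle$. Likewise, $b^\circ(Y)\le\langle Y,M^\circ\rangle$.

For $\alpha,\beta\ge0$ with $\alpha^2+\beta^2=2$, let $G^\alpha$ equal $\alpha G_++\beta G_-$ off the diagonal and $G$ on the diagonal. Each column of $G^\alpha$ is standard Gaussian. The projections act column by column, so for every $\alpha$,
$$\mathbb ER(G^\alpha)=M,\qquad\mathbb E\|R(G^\alpha)\|_F^2=d_m^2.\tag{5}$$
The analogous identities hold for $R^\circ$.

**Lemma 2.**

*(i) The entries of $R(z)$ and $R^\circ(z)$ are at most $2\|z\|_\infty+mh$ in absolute value.*

*(ii) $d_m-d^{1-\gamma/2}\le d^\circ\le d_m$, and $\|M^\circ\|\le\mathbb E\|R^\circ(G^\alpha)\|\le CLd^{(1-\gamma)/2}$.*

*(iii) The expected number of nonzero entries of $R^\circ(G^\alpha)$ is at most $2d_m^2$.*

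**Proof.** (i) Let $\ell_{ik}\in[0,h]$ be the largest number of strict edges on a path from $i$ in $\mathcal G^{(k)}$. The matrices with entries $m\ell_{ik}+\|z\|_\infty$ and $m\ell_{ik}-mh-\|z\|_\infty$ lie in $\mathcal P_m$ and bound $z$ from above and below. The set $\mathcal P_m$ is closed under entrywise minima and maxima. Clipping a point of $\mathcal P_m$ between these two matrices therefore keeps it in $\mathcal P_m$, and moves no entry away from $z$. Uniqueness of projections gives (i).

(ii) The same clipping extends the off-diagonal part of $z+R^\circ(z)$ to a point of $\mathcal P_m$ whose diagonal entries are within $2\|z\|_\infty+mh$ of those of $z$. Since $\mathcal P_m\subset\mathcal P^\circ$, the $k$-th columns satisfy
$$\|R_k-R_k^\circ\|_2^2\le\|R_k\|_2^2-\|R_k^\circ\|_2^2\le(2\|z\|_\infty+mh)^2.$$
At $z=G$, the right side has mean at most $CL^2$. Thus $0\le d_m^2-(d^\circ)^2\le CKL^2$, and (R1) gives the first claim.

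By Cauchy–Schwarz, a matrix in $\mathbb R^\Omega$ has operator norm at most $\sqrt D$ times its largest column norm. Hence $\|M-M^\circ\|\le CL\sqrt D$. Maurey–Pisier gives $\mathbb E\|R^\circ(G^\alpha)-M^\circ\|\le C\,\mathbb E\|G_\Omega\|$. Conditions (R2) and (R3) now give the second claim.

(iii) The count is a sum over columns, so we may replace $G^\alpha$ by $G$. Almost everywhere, the Jacobian of $-R^\circ$ is the orthogonal projection onto the span of the active constraint normals (compare Meyer and Woodroofe, 2000). By Gaussian integration by parts and (4), the expected dimension of this span is $-\mathbb E\langle G,R^\circ(G)\rangle\le(d^\circ)^2$. The span contains $R^\circ(G)$ and has a basis of matrices with two nonzero entries each. ∎

**Proof of Lemma 1.** Lemma 2(i) uses no regularity, and shows that the entries of $M$ are at most $CL$ in absolute value. Hence $\|M\|\le CLD$, which proves (i).

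For (ii), renaming preserves $d_m$, and Chernoff's bound gives $D\le3d_m^{1-\gamma}$. Each column of $M$ sums to zero, so the mean of $M$ over the permutations has norm at most $CL$. The centered columns are independent. They have squared norm at most $CL^2d_m^{1-\gamma}$ and, by exchangeability, covariance at most $CL^2d_m^{1-\gamma}I/K$. Matrix Bernstein gives $\|M\|^2\le CL^4d_m^{1-\gamma}$ with probability $1-o(1)$. ∎

### A.3 An Upper Bound and a Small-ball Bound

Let $\mathcal E$ be the event that $\|E_S\|\le2\sqrt d$ whenever $S$ indexes the elements of $\Omega$ in one row or one column. Here $E_S$ consists of the rows of $E$ in $S$. By (R2), $\mathcal E$ has high probability.

**Lemma 3.** *With high probability, $|X(Y,W)|\le CdL^2\|Y\|_F\|W\|_F$ for all $W$ and all $Y\in\mathbb R^\Omega$ with at most $10d^2$ nonzero entries.*

**Proof.** Fix $W$ of rank at most $r$ with $\|W\|\le r^{-1/2}$. Let $N_W(E)$ be the maximum of $X(Y,W)$ over admissible $Y$ with $\|Y\|_F=1$.

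With probability at least $3/4$, all entries of $EWE^\top-(\operatorname{tr}W)I$ are at most $CL$ in absolute value, and then $N_W\le CdL$. On $\mathcal E$ we have $\|YE\|_F,\|Y^\top E\|_F\le2\sqrt d$, so $N_W$ is $4\sqrt{d/r}$-Lipschitz there. Gaussian concentration for a Lipschitz extension gives
$$\mathbb P\big(\mathcal E\cap\{N_W>C'dL\}\big)\le e^{-rdL^2}.$$

These matrices $W$ have a $d^{-10}$-net of size $e^{CrdL}$, and $N_W\le Cd^2\|W\|_F$ on $\mathcal E$. So the bound holds for all of them and all $r$ simultaneously. Any $W$ with $\|W\|_F=1$ is a sum of $O(L)$ such matrices, obtained by grouping its singular values with indices in $[2^j,2^{j+1})$. ∎

**Lemma 4.** *Let $a_i,b_k$ be independent standard Gaussian vectors. Let $w_{ik}\in[0,1]$ be weights with sum $N$, supported on a bipartite graph of maximum degree at most $q$. If $V$ has $r$-th singular value $\sigma_r>0$, then*
$$\mathbb P\Big(\sum_{i,k}w_{ik}|a_i^\top Vb_k|\le cN\sqrt r\,\sigma_r\Big)\le\exp\big(-cN\min(1,r/q)\big).$$

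**Proof.** By rotation, scaling and Anderson's inequality, we may take $V=I_r/\sqrt r$. Put $p=\min(r,q)$, and enlarge $q$ by a factor of at most two so that $p$ divides $q$. For a bipartite graph $\Gamma$, let
$$\Xi(\Gamma,\lambda)=\mathbb E\exp\Big(-\lambda\sum_{ik\in\Gamma}|a_i^\top b_k|/\sqrt r\Big).$$

Consider first $K_{p,p}$. Let $\chi_i$ be the distance from $a_i$ to the span of its predecessors. These are independent chi variables with $r-i+1$ degrees of freedom. For each $k$, reveal $a_1^\top b_k,a_2^\top b_k,\dots$ in order. Anderson's inequality gives
$$\Xi(K_{p,p},1)\le\prod_{i\le p}\mathbb E\big[\vartheta(\chi_i/\sqrt r)^p\big],\qquad\vartheta(x)=\mathbb Ee^{-x|\xi|},\quad\xi\sim N(0,1).$$
For $i\le\lceil p/2\rceil$ we have $\mathbb P(\chi_i\le c\sqrt r)\le e^{-r}$, so the $i$-th factor is at most $e^{-cp}$. Thus $\Xi(K_{p,p},1)\le e^{-cp^2}$.

The edges of $K_{q,q}$ split into $q/p$ classes, each consisting of $q/p$ disjoint copies of $K_{p,p}$. Hölder's inequality gives $\Xi(K_{q,q},p/q)\le e^{-cpq}$.

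Now let $\Gamma$ have maximum degree at most $q$, and integrate out the $a_i$. Each $b_k$ occurs in at most $q$ of the resulting factors. Finner's (1992) inequality bounds the mean of such a product by the product of the $L^q$ norms of its factors. Together with Jensen's inequality, this gives
$$\Xi(\Gamma,p/q)\le\prod_i\Xi(K_{q,\deg i},p/q)^{1/q}\le\Xi(K_{q,q},p/q)^{|\Gamma|/q^2}\le e^{-c|\Gamma|p/q}.$$
The logarithm of the weighted Laplace transform is convex in $w$. The bound therefore extends from weights in $\{0,1\}$ to weights in $[0,1]$, with $N$ in place of $|\Gamma|$. Markov's inequality finishes the proof. ∎

### A.4 A Conditional Comparison Inequality

Let $G\in\mathbb R^{K\times K}$ and $H\in\mathbb R^{d\times d}$ be standard Gaussian, independent of each other and of $E$. Set
$$X'(Y,W)=\sqrt2\sum_\pm\Big(\|Y_\pm\|_F\langle H,W_\pm\rangle+\|W_\pm\|_F\langle G,Y_\pm\rangle\Big).$$

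**Lemma 5.** *Let $(Y_i)$ and $(W_j)$ be fixed finite families with Frobenius norms at most $2$. Suppose that there are at most $e^\Lambda$ pairs and that $\|Y_i\|\|W_j\|\le\kappa\le\Lambda^{-1/2}$. Let $P$ be a fixed orthogonal projection, and assume one of the following:*

- *$PY_iP=0$ for all $i$, and the numbers $\psi_{ij}$ are functions of $PE$;*
- *$PW_jP=0$ for all $j$, and the numbers $\psi_{ij}$ are functions of $EP$.*

*Let $\Phi$ denote either $\min_i\max_j$ or $\min_j\max_i$. For $2\le p\le\Lambda$, with probability at least $1-e^{-p}$,*
$$\Phi(X+\psi)\ge\mathbb E_{G,H}\Phi(X'+\psi)-C\big(\sqrt p+\Lambda^{3/4}\kappa^{1/2}\big).$$
*The same holds with $-X,-X'$ in place of $X,X'$.*

**Proof.** Write $g=\operatorname{vec}(E)$ and $s=(i,j)$. Then $X_s=g^\top A_sg-\operatorname{tr}A_s$, where $A_s$ is the symmetric part of $Y_i\otimes W_j$. We have $\|A_s\|_F\le4$ and $\|A_s\|\le\kappa$. Let $Q$ be $P\otimes I$ or $I\otimes P$, according to the case. Then $QA_sQ=0$, and $\psi$ is a function of $Qg$. Write $\mathbb E_Q$ for expectation given $Qg$.

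**Step 1: Concentration.** The gradient of $\Phi(X+\psi)$ in $(I-Q)g$ has norm at most $2\max_s\|A_sg\|_2$. The $L^\Lambda$ norm of this maximum is at most $C(1+\kappa\sqrt\Lambda)\le C$. Conditional Maurey–Pisier gives
$$\|\Phi(X+\psi)-\mathbb E_Q\Phi(X+\psi)\|_{L^p}\le C\sqrt p.$$

**Step 2: Gaussian replacement.** Put $T_s=(I-Q)A_s(I+Q)$, so that $X_s=g^\top T_sg-\operatorname{tr}T_s$. Integration by parts in $(I-Q)g$ yields
$$\mathbb E_Q[X_s\varphi(X)]=\sum_t\mathbb E_Q[\Gamma_{st}\partial_t\varphi(X)],\qquad\Gamma_{st}=2g^\top T_s^\top A_tg.$$
In particular, $\mathbb E\Gamma_{st}=\mathbb EX_sX_t$. The matrix $T_s^\top A_t$ has Frobenius norm at most $C\kappa$ and operator norm at most $C\kappa^2$. By Hanson–Wright, $\zeta=\max_{s,t}|\Gamma_{st}-\mathbb E\Gamma_{st}|$ satisfies $\|\zeta\|_{L^\Lambda}\le C\kappa\sqrt\Lambda$.

Let $\tilde X$ be an independent centered Gaussian process with the covariance of $X$. Replace the minimum and maximum in $\Phi$ by their log-sum-exp versions at inverse temperature $\theta$. The resulting function satisfies $|\Phi_\theta-\Phi|\le\Lambda/\theta$ and $\sum_{s,t}|\partial_{st}\Phi_\theta|\le C\theta$.

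Along the path $\sqrt v\,X+\sqrt{1-v}\,\tilde X+\psi$, the derivative of $\mathbb E_Q\Phi_\theta$ in $v$ is $\frac12\sum_{s,t}\mathbb E_Q[(\Gamma_{st}-\mathbb E\Gamma_{st})\partial_{st}\Phi_\theta]$. Hence
$$|\mathbb E_Q\Phi(X+\psi)-\mathbb E_Q\Phi(\tilde X+\psi)|\le2\Lambda/\theta+C\theta\,\mathbb E_Q\zeta.$$
For $\theta=\Lambda^{1/4}\kappa^{-1/2}$, the right side has $L^p$ norm at most $C\Lambda^{3/4}\kappa^{1/2}$.

**Step 3: Gordon's inequality.** The covariance of $X(Y,W)$ and $X(Y',W')$ is $2\sum_\pm\langle Y_\pm,Y'_\pm\rangle\langle W_\pm,W'_\pm\rangle$. So $\tilde X=\sqrt2\sum_\pm\langle Y_\pm,\mathsf A_\pm W_\pm\rangle$ for two independent standard Gaussian operators $\mathsf A_\pm$.

Gordon's (1988) inequality states that, for independent standard Gaussians $\mathsf A,\xi,g,g'$, finite families of vectors, and any constants $c_{ij}$,
$$\mathbb E\min_i\max_j\big[\langle x_i,\mathsf Ay_j\rangle+\xi\|x_i\|_2\|y_j\|_2+c_{ij}\big]\ge\mathbb E\min_i\max_j\big[\|x_i\|_2\langle g',y_j\rangle+\|y_j\|_2\langle g,x_i\rangle+c_{ij}\big].$$
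Apply it to $\mathsf A_+$ and then to $\mathsf A_-$, each time conditioning on everything else. The terms in $\xi$ cost $O(1)$, so $\mathbb E_Q\Phi(\tilde X+\psi)\ge\mathbb E_{G,H}\Phi(X'+\psi)-C$.

Markov's inequality in $L^p$ completes the proof. The argument for $-X$ is identical. ∎

### A.5 Two Decompositions

**Lemma 6 (Cells).** *Let $\mathcal C$ be a set of square matrices of unit Frobenius norm whose diameter in operator norm is at most $\delta\le r^{-1/2}$. There are an orthogonal projection $P$ and a matrix $V^\sharp=PV^\sharp P$ with $\|V^\sharp\|_*\le\sqrt{2r}$ such that every $V\in\mathcal C$ equals $V^\flat+V^\sharp+V^{\rm e}$, where*
$$PV^\flat P=0,\qquad\|V^\flat\|\le4r^{-1/2},\qquad\operatorname{tail}_{2r}(V)\le\|V^\flat\|_F\le1,$$
$$\|V^{\rm e}\|\le\delta,\qquad\|V^{\rm e}\|_F\le\delta\sqrt{2r}.$$

**Proof.** Fix $V_0\in\mathcal C$ and a best rank-$r$ approximation $V_1$ of it. Let $P$ project onto the sum of the row and column spaces of $V_1$. Set $V^\flat=V-PVP$, $V^\sharp=PV_0P$ and $V^{\rm e}=P(V-V_0)P$. The bounds follow from $\operatorname{rank}P\le2r$, the identity $V^\flat=(V-V_1)-P(V-V_1)P$, and $\|V-V_1\|\le\delta+r^{-1/2}$. ∎

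**Lemma 7 (Scales).** *Given an integer $\bar r\le d^2$, put $J=\lceil8/\gamma\rceil$, $\epsilon=d^{-\gamma/(100J)}$, $r_0=0$, and $r_j=\min(\lceil d^{j\gamma/4}\rceil,\bar r)$ for $j\in[J]$. Suppose that $V$ has at most $d^2$ rows, $\|V\|_F=1$, and $\operatorname{tail}_{\bar r}(V)\le d^{-\gamma/100}$. Then $V$ has some* type *$j\in[J]$, meaning that with $t=\epsilon^{j-1}$,*
$$\operatorname{tail}_{r_j}(V)\le\epsilon t,\qquad\sqrt i\,\sigma_i(V)\ge ct/\sqrt L\quad\text{for some }i>r_{j-1}.$$
*Moreover, $\epsilon t\ge d^{-\gamma/100}$ and $r_j\le2d^{\gamma/4}(r_{j-1}+1)$.*

**Proof.** Take the least $j\ge1$ with $\operatorname{tail}_{r_j}(V)\le\epsilon^j$. It exists because $r_J=\bar r$. Then
$$t^2\le\sum_{i>r_{j-1}}\sigma_i^2\le CL\max_{i>r_{j-1}}i\sigma_i^2 .$$
The last two claims follow from the definitions. ∎

## Appendix B The Hard Phase: Proof of Proposition 1(a)

Let $\mathcal T$ be the set of $Y\in\mathcal N$ with $\|Y\|_F=1$ and at most $2d^2+4$ nonzero entries. It suffices to prove the claim on $\mathcal T$.

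Indeed, suppose that $Y\neq0$ violates the claim, and take an optimal $f$ in (1). Apply Carathéodory's theorem to the combination, with coefficients $f_e$, of the vectors
$$\big(E^\top B_eE,\ \mathbf 1_{e\text{ strict}},\ \langle Y,B_e\rangle\big)\in\mathbb R^{d^2+2}.$$
We obtain $Y'\in\mathcal N$ that uses at most $d^2+2$ edges and satisfies $E^\top Y'E=E^\top YE$, $b(Y')\ge b(Y)$ and $\langle Y,Y'\rangle>0$. After normalization, $Y'$ is a violation in $\mathcal T$.

Set $r=\lceil d^{1+\gamma/4}\rceil$.

### B.1 Balancing the Symmetric and Antisymmetric Parts

Let $s_\pm=(\mathbb E\|R(G^\alpha)_\pm\|_F^2)^{1/2}$. These numbers are continuous in $\alpha$, and $s_+^2+s_-^2=d_m^2$ by (5). Since $d>d_m$, the difference
$$\big(\alpha d/\sqrt2-s_+\big)-\big(\beta d/\sqrt2-s_-\big)$$
is negative at $\alpha=0$ and positive at $\alpha=\sqrt2$. Fix $\alpha$ at which the two brackets have a common value $\lambda$.

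The vector $(s_++\lambda,s_-+\lambda)$ has nonnegative entries and length $d$. This forces $\lambda>0$, and the triangle inequality gives
$$\lambda\ge(d-d_m)/\sqrt2.\tag{6}$$

### B.2 Obstructions Have Nearly Low Rank

We claim that, with high probability,
$$\|E^\top YE\|_F\ge b(Y)+\lambda\operatorname{tail}_{2r}(Y)-CLd^{1-\gamma/16}\qquad\text{for all }Y\in\mathcal T.\tag{7}$$

**Step 1: Nets and cells.** On $\mathcal T$ we have $0\le b\le d_m$. Hence there is a subset $\mathcal T'$ of size $e^{Cd^2L}$ that approximates every pair $(Y,b(Y))$ within $d^{-10}$. Since $\|E\|^2\le Cd^2$, it suffices to prove (7) on $\mathcal T'$.

Let $\mathcal W$ be a $d^{-10}$-net, of size $e^{Cd^2L}$, of
$$\{W:\ \operatorname{tr}W=0,\ \|W\|_F\le1,\ \|W\|\le20/\sqrt d\}.$$
Choose it closed under negation and containing $0$. Then $\|E^\top YE\|_F\ge\max_{W\in\mathcal W}X(Y,W)$.

Put $\delta=d^{-1/2-\gamma/4}$. Dual Sudakov in $\mathbb R^\Omega$ partitions $\mathcal T'$ into at most $\exp(CLd^{2-\gamma/2})$ cells of operator-norm diameter at most $\delta$. Decompose each cell by Lemma 6. Then $\|Y^{\rm e}\|_F\le2d^{-\gamma/8}$, and (2) gives $|X(Y^{\rm e},W)|\le CLd^{1-\gamma/8}$ for all pairs.

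**Step 2: Comparison.** In each cell, apply Lemma 5 to the matrices $Y^\flat$ and $W\in\mathcal W$, with
$$\psi=X(Y^\sharp,W)-b(Y)-\lambda\|Y^\flat\|_F,$$
$$\Lambda=Cd^2L,\qquad\kappa=Cd^{-1-\gamma/8},\qquad p=d^{2-\gamma/4}.$$
The error is at most $CLd^{1-\gamma/16}$, and the failure probability $e^{-p}$ permits a union bound over the cells. It remains to show that in each cell
$$\mathbb E_{G,H}\min_Y\max_W\big[X'(Y^\flat,W)+\psi\big]\ge-CLd^{1-\gamma/8}.\tag{8}$$

**Step 3: The Gaussian problem.** Let $H_0$ be the traceless part of $H_+$, and choose
$$\hat W=\frac{\alpha}{\sqrt2}\frac{H_0}{\|H_0\|_F}+\frac{\beta}{\sqrt2}\frac{H_-}{\|H_-\|_F}.$$
Round $\hat W$ to $\mathcal W$ by an odd map, using $0$ on the exponentially unlikely event $\|\hat W\|>20/\sqrt d$. The rounded matrix is odd in $H$, so the term $X(Y^\sharp,\cdot)$, which is constant on the cell, has mean zero. In the remaining terms the rounding costs $O(1)$ in expectation.

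Both $\|H_0\|_F$ and $\|H_-\|_F$ are within $O(1)$ of $d/\sqrt2$ in mean. Replacing $\alpha G_++\beta G_-$ by $G^\alpha$ costs at most $\sqrt K$. So the left side of (8) is at least
$$\mathbb E\min_Y\Big[\frac d{\sqrt2}\big(\alpha\|Y^\flat_+\|_F+\beta\|Y^\flat_-\|_F\big)-\lambda\|Y^\flat\|_F+\langle G^\alpha,Y^\flat\rangle-b(Y)\Big]-C\sqrt K.$$

By the choice of $\lambda$, the first two terms sum to at least $\sum_\pm s_\pm\|Y^\flat_\pm\|_F$. Writing $R=R(G^\alpha)$, inequality (4) bounds the last two terms:
$$\langle G^\alpha,Y^\flat\rangle-b(Y)\ge-\sum_\pm\|R_\pm\|_F\|Y^\flat_\pm\|_F-\langle G^\alpha+R,Y^\sharp\rangle-\langle G^\alpha+R,Y^{\rm e}\rangle.$$
We estimate the three resulting errors.

- Gaussian concentration gives $\mathbb E\big|\|R_\pm\|_F-s_\pm\big|\le C$.
- By (5) and (R3), $\mathbb E\langle G^\alpha+R,Y^\sharp\rangle=\langle M,Y^\sharp\rangle\le\|M\|\sqrt{2r}\le Cd^{1-3\gamma/8}$.
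- The Gaussian maximal inequality gives $\mathbb E\max_Y|\langle G^\alpha+R,Y^{\rm e}\rangle|\le C(\sqrt\Lambda+d)d^{-\gamma/8}$.

Since $\sqrt K\le d^{1-\gamma/2}$, this proves (8), and hence (7).

By (6) and (7), every $Y\in\mathcal T$ with $\|E^\top YE\|_F\le b(Y)$ satisfies $\operatorname{tail}_{2r}(Y)\le d^{-\gamma/100}$.

### B.3 No Obstruction Has Nearly Low Rank

Apply Lemma 7 with $\bar r=2r$, and consider the matrices in $\mathcal T$ of a fixed type $j$. Each is within $\epsilon t$ of the restriction to $\Omega$ of a matrix with nuclear norm at most $\sqrt{r_j}$. These restrictions form a set of Gaussian width at most $C\sqrt{r_jDL}$. By Sudakov's inequality, the matrices of type $j$ contain a $4\epsilon t$-net whose logarithmic size is at most
$$Cr_jDL\,d^{\gamma/50}=o\big(d\min(r_{j-1}+1,d)\big).$$
Here we used $r_j\le3d^{\gamma/4}\min(r_{j-1}+1,d)$ and (R2).

Let $E_1,E_2$ be disjoint blocks of $q=\lfloor d/2\rfloor$ columns of $E$. For a net point $Y'$, apply Lemma 4 with $V=Y'$, the columns of $E_1$ and $E_2$, and unit weights on $K_{q,q}$. It gives
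$$\|E_1^\top Y'E_2\|_F\ge q^{-1}\|E_1^\top Y'E_2\|_1\ge ctd/\sqrt L,$$
with failure probability $\exp(-cd\min(r_{j-1}+1,d))$. With high probability, this holds on the whole net.

Lemma 3, applied to $Y-Y'$ and to matrices $W$ supported on an off-diagonal block, extends the bound to every $Y$ of type $j$:
$$\|E^\top YE\|_F\ge ctd/\sqrt L-C\epsilon tdL^2.$$
On the other hand,
$$b(Y)\le\langle Y,M\rangle\le\|M\|\sqrt{r_j}+\epsilon t\,d_m\le Cd^{1-3\gamma/8}+\epsilon td.$$
Since $t\ge d^{-\gamma/100}$ and $\epsilon$ is a fixed negative power of $d$, the lower bound exceeds the upper bound. A union bound over the $J$ types proves Proposition 1(a). ∎

## Appendix C The Soft Phase: Proof of Proposition 1(b)

Call $W$ a *solution* if $\|W\|_F=1$ and $EWE^\top\in\mathcal P_m$. A solution satisfies
$$b^\circ(Y)-X(Y,W)\le0\qquad\text{for every }Y\text{ with zero diagonal}.\tag{9}$$
In this appendix, set $r=\lceil d^{1-\gamma/5}\rceil$.

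### C.1 Solutions Have Nearly Low Rank

**Step 1: Test matrices.** Let $\mathcal Y_0$ be the set of matrices of the form $Y=R^\circ(z)/d^\circ$ that satisfy
$$\|Y\|_F\le2,\qquad\|Y\|\le d^{-1/2-\gamma/4},\qquad|\operatorname{supp}Y|\le d^{2+\gamma/20}.$$
By Lemma 2, Markov's inequality and Gaussian concentration, for every $\alpha$,
$$\mathbb P\big(R^\circ(G^\alpha)/d^\circ\notin\mathcal Y_0\big)\le Cd^{-\gamma/20}.\tag{10}$$
On $\mathcal Y_0$ we have $0\le b^\circ\le2d_m$. Choose a subset of size $\exp(CLd^{2+\gamma/20})$ that approximates every pair $(Y,b^\circ(Y))$ within $d^{-10}$. Add the zero matrix, and call the result $\mathcal Y$.

**Step 2: Cells and comparison.** Take a $d^{-10}$-net of the Frobenius unit sphere of $\mathbb R^{d\times d}$, and put $\delta=d^{-1/2+\gamma/20}$. Dual Sudakov partitions the net into at most $\exp(Cd^{2-\gamma/10})$ cells of operator-norm diameter at most $\delta$. Decompose each cell by Lemma 6.

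Subdivide the cells according to the values $a_\pm$ obtained by rounding $\|W^\flat_\pm\|_F$ down to multiples of $d^{-10}$. This multiplies their number by $O(d^{20})$. Put $a=(a_+^2+a_-^2)^{1/2}\le1$.

We have $\|W^{\rm e}\|_F\le2d^{-\gamma/20}$, so (2) gives $|X(Y,W^{\rm e})|\le CLd^{1-\gamma/40}$ for all pairs. In each subcell, apply Lemma 5 to $-X(Y,W^\flat)$, with
$$\psi=b^\circ(Y)-X(Y,W^\sharp),$$
$$\Lambda=CLd^{2+\gamma/20},\qquad\kappa=Cd^{-1-3\gamma/20},\qquad p=d^{2-\gamma/20}.$$
With high probability, in all subcells simultaneously,
$$\min_W\max_{Y\in\mathcal Y}\big[b^\circ(Y)-X(Y,W)\big]\ge\mathbb E_{G,H}\min_W\max_{Y\in\mathcal Y}\big[\psi-X'(Y,W^\flat)\big]-CLd^{1-\gamma/40}.\tag{11}$$

**Step 3: The Gaussian problem.** Choose $(\alpha,\beta)$ with $a(\alpha,\beta)=\sqrt2(a_+,a_-)$, taking $\alpha=\beta=1$ if $a=0$. Let $\hat Y$ be the rounding of $R^\circ(G^\alpha)/d^\circ$ to $\mathcal Y$, or $0$ on the event in (10). Up to rounding errors of mean $O(1)$, the bracket on the right of (11) at $Y=\hat Y$ is at least
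$$\big[b^\circ(\hat Y)-a\langle G^\alpha,\hat Y\rangle\big]-\sqrt2\,a\|\hat Y\|_F\max_\pm\|H_\pm\|_F-X(\hat Y,W^\sharp).$$
This expression is the same for all $W$ in the subcell. We bound the means of its three terms.

- Outside the event in (10), inequality (4) and $a\le1$ show that the first term is at least $a\|R^\circ(G^\alpha)\|_F^2/d^\circ$, up to rounding. By (10) and Gaussian concentration, its mean is at least $ad^\circ-Cd^{1-\gamma/20}$.
- The second term has mean at most $ad+C$. Indeed, $\hat Y$ is independent of $H$, and $\mathbb E\|\hat Y\|_F\le1+d^{-10}$.
- The third term has mean $\langle E^\top\bar YE,W^\sharp\rangle$, where $\bar Y=\mathbb E\hat Y$. This matrix is deterministic and traceless, with $\|\bar Y\|_F\le2$ and $\|\bar Y\|\le d^{-1/2}$. It depends only on $a_\pm$, so it takes $O(d^{20})$ values. By (3), with high probability the mean is at most $C\sqrt d\sqrt{2r}\le Cd^{1-\gamma/10}$ in absolute value in every subcell.

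Combine these bounds with Lemma 2(ii), and pass from the net to the sphere. For every $W$ of unit norm,
$$\max_{Y\in\mathcal Y}\big[b^\circ(Y)-X(Y,W)\big]\ge(d_m-d)\operatorname{tail}_{2r}(W)-CLd^{1-\gamma/40}.$$
Since $d_m-d\ge d^{1-\gamma/100}$, inequality (9) shows that every solution satisfies $\operatorname{tail}_{2r}(W)\le d^{-\gamma/100}$.

### C.2 No Solution Has Nearly Low Rank

**Step 1: A seminorm that is small on solutions.** A nonnegative flow decomposes into cycles and paths from sources to sinks. Hence
$$R^\circ(G)=\sum_{i,j,k}f_{ijk}(u_i-u_j)u_k^\top,\qquad f\ge0,$$
where $f_{ijk}>0$ only if $j$ is reachable from $i$ in $\mathcal G^{(k)}$ and $R^\circ_{ik}>0>R^\circ_{jk}$. In particular, $i,j,k$ are then distinct. Take the $f$ of least Euclidean norm, set $w_{ijk}=\mathbb Ef_{ijk}$, and define
$$S(W)=\sum_{i,j,k}w_{ijk}\big|(e_i-e_j)^\top We_k\big|.$$
For a solution, every expression inside an absolute value is nonnegative. By (3) and Lemma 2(ii), with high probability every solution therefore satisfies
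$$S(W)=\langle E^\top M^\circ E,W\rangle\le Cd^{3/2}\|W\|_*.\tag{12}$$

The total weight of the terms involving the logit $(i,k)$ is $\mathbb E|R^\circ_{ik}|\le CL$. The sum of all weights is $\frac12\mathbb E\|R^\circ\|_1$, which lies between $cd^2/L$ and $Cd^2$. The lower bound follows from $\|R^\circ\|_1\ge\|R^\circ\|_F^2/\|R^\circ\|_\infty$, concentration and Lemma 2(i). The upper bound follows from Cauchy–Schwarz and Lemma 2(iii).

Thus $S(V)$ is at most $CL$ times the sum of the $d^2$ largest values of $|e_i^\top Ve_k|$ over off-diagonal $(i,k)\in\Omega$. Lemma 3 gives
$$S(V)\le Cd^2L^3\|V\|_F\qquad\text{for all }V.\tag{13}$$

**Step 2: A lower bound.** A random coloring shows that there is a partition $[K]=I_1\cup I_2\cup I_3$ for which the triples in $I_1\times I_2\times I_3$ carry at least $1/27$ of the weight. Fix one, and put $w_{ik}=\sum_{j\in I_2}w_{ijk}$. The triangle inequality gives
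$$S(W)\ge\sum_{i\in I_1,\,k\in I_3}w_{ik}\big|(e_i-\bar e_{ik})^\top We_k\big|,$$
where $\bar e_{ik}$ is a weighted average of embeddings from $I_2$.

Condition on the embeddings from $I_2\cup I_3$. By Anderson's inequality, deleting the shifts $\bar e_{ik}$ can only increase the probability that this sum is small. We may therefore use Lemma 4 with the weights $w_{ik}/(CL)$, whose sum is at least $cd^2/L^2$.

Apply Lemma 7 with $\bar r=2r$. For a fixed $W'$ of type $j$, Lemma 4 gives $S(W')\ge ctd^2/L^{3/2}$, with failure probability at most
$$\exp\Big(-\frac{cd^2}{L^2}\min\Big(1,\frac{r_{j-1}+1}D\Big)\Big).$$
The matrices of type $j$ are within $\epsilon t$ of rank $r_j$, so they contain a $4\epsilon t$-net of logarithmic size $Cr_jdL$. This is negligible compared with the exponent above, because $r_j\le3d^{1-\gamma/5}$ and $r_j\le2d^{\gamma/4}(r_{j-1}+1)$. A union bound and (13) show that, with high probability, every $W$ of type $j$ satisfies
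$$S(W)\ge ctd^2/L^{3/2}-C\epsilon td^2L^3.$$

Such a matrix also satisfies $\|W\|_*\le\sqrt{r_j}+\epsilon t\sqrt d$. If it were a solution, (12) would give $S(W)\le Cd^2(d^{-\gamma/10}+\epsilon t)$. This contradicts the lower bound, since $t\ge d^{-\gamma/100}$. A union bound over the types proves Proposition 1(b). ∎

## Appendix D Proofs of the Main Theorems

### D.1 Proof of Theorem 2

We use Proposition 1 with $m=0$. For gradient descent with our step size on a smooth convex function that is bounded below, it is standard that $\mathcal L(W(\tau))\to\inf\mathcal L$ and $\sum_\tau\|\nabla\mathcal L(W(\tau))\|_F^2<\infty$.

**Soft phase.** By part (b) and compactness, there is $c'>0$ such that $EWE^\top$ has a gap at most $-c'\|W\|_F$ for every $W$. The loss of the corresponding sample grows linearly in $\|W\|_F$, so $\mathcal L$ is coercive. Every nonzero direction changes some gap, so $\mathcal L$ is strictly convex. Hence $W(\tau)$ converges to its unique minimizer.

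**Hard phase.** In the rest of this proof, constants may depend on the data, $E$, $\eta$ and $W(0)$.

• *Feasibility.* If (Graph-SVM) were infeasible, Farkas' lemma would give $Y=\sum f_eB_e$ with $f\ge0$, $\sum_{e\text{ strict}}f_e>0$ and $E^\top YE=0$. Pairing with any point of $\mathcal P_1$ shows that $Y\ne0$. This contradicts part (a).

• *Limits of the gaps.* Let $\mathcal S$ be the span of the $B_e$ over cyclic edges. Then $\mathcal S\subset\mathcal N$, because the reverse of a cyclic edge is a sum of edges along a path. The function $\bar F$ depends only on the projection of $Z$ onto $\mathcal S$. Every nonzero element of $\mathcal S$ has a negative cyclic gap, so $\bar F$ is coercive and strictly convex on $\mathcal S$.

By part (a), the map $Y\mapsto E^\top YE$ is injective on $\mathcal S$. Its adjoint $W\mapsto\operatorname{proj}_{\mathcal S}(EWE^\top)$ is therefore onto. Choose $W_0$ whose logits have the cyclic gaps of $Z^{\rm fin}$. For $\rho\ge0$,
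$$\mathcal L(W_0+\rho W^{\rm svm})\le\min\bar F+Ce^{-\rho}.\tag{14}$$
Since $F\ge\bar F$, we get $\inf\mathcal L=\inf F=\min\bar F$. It follows that $\bar F(Z(\tau))\to\min\bar F$, so the cyclic gaps converge to those of $Z^{\rm fin}$. Also $F(Z(\tau))-\bar F(Z(\tau))\to0$, so the smallest strict gap $\rho_\tau$ tends to infinity. Summing gaps along paths gives the stated limits.

• *Direction.* Let $U=W^{\rm svm}/\|W^{\rm svm}\|_F$, and write $W(\tau)=W_0+x_\tau U+V_\tau$ with $V_\tau\perp U$. By the surjectivity above, a bounded change to $W(\tau)$ makes its cyclic gaps zero. After division by $\rho_\tau-C$, the result is feasible for (Graph-SVM). Every feasible $W$ satisfies $\langle W,U\rangle\ge\|W^{\rm svm}\|_F$. Therefore
$$x_\tau\ge\rho_\tau\|W^{\rm svm}\|_F-C\to\infty.$$

For large $\tau$ we have $\mathcal L(W(\tau))\ge\min\bar F+ce^{-\rho_\tau}$. Comparison with (14) gives a constant $C'$ with $\mathcal L(W_0+(x_\tau+C')U)\le\mathcal L(W(\tau))$. By convexity, $\langle\nabla\mathcal L(W(\tau)),V_\tau-C'U\rangle\ge0$, and so
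$$\|V_{\tau+1}\|_F^2\le\|V_\tau\|_F^2+2C'(x_{\tau+1}-x_\tau)+\eta^2\|\nabla\mathcal L(W(\tau))\|_F^2.$$
Summing gives $\|V_\tau\|_F^2\le C(1+x_\tau)$. Hence $W(\tau)/\|W(\tau)\|_F\to U$. ∎

### D.2 Proof of Theorem 3

The set $\{(Z,m):Z\in\mathcal P_m\}$ is convex. So $\operatorname{dist}(G,\mathcal P_m)$ is convex in $m$, and so is its $L^2$ norm $d_m$. Put $\zeta=d^{-\gamma/200}$ and $m_\pm=(1\pm\zeta)m$. Convexity gives
$$d_{m_-}\le d-\zeta(d-d_\star),\qquad d_{m_+}\ge d+\zeta(d-d_\star).$$
Since $d-d_\star\ge\varepsilon d/(1+\varepsilon)$, Proposition 1(a) applies at margin $m_-$, and Proposition 1(b) applies at margin $m_+$.

Suppose that the compact convex set $\{EWE^\top:\|W\|_F\le1\}$ missed $\mathcal P_{m_-}$. Strict separation would give $Y\ne0$ with
$$\inf_{Z\in\mathcal P_{m_-}}\langle Y,Z\rangle>\|E^\top YE\|_F.$$
A finite infimum forces $Y\in\mathcal N$, which contradicts part (a). Hence $\|W^{\rm svm}\|_F\le1/m_-$. Part (b), applied to $W^{\rm svm}/\|W^{\rm svm}\|_F$, gives $\|W^{\rm svm}\|_F>1/m_+$. This proves the first claim.

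By Lemma 2(i), $d^2=d_m^2\le CL^2KD$, so $K/d\to\infty$. With probability tending to one, all singular values of $E$ are therefore $(1+o(1))\sqrt K$. Then
$$\|EWE^\top\|_F^2=(1+o(1))K^2\|W\|_F^2\qquad\text{for all }W.$$
On $\mathcal E$, the entries in $\Omega$ contribute at most $4d\|WE^\top\|_F^2=O(dK)\|W\|_F^2$, which is negligible. Taking $W=W^{\rm svm}$ proves the second claim. ∎
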